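# Weighted Directional Derivatives and a Normal Form for Tame Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a function tame if it is definable in a polynomially bounded o-minimal structure, as semialgebraic functions are. We show that a closed tame convex function on $\mathbb R^n$, with full-dimensional domain and bounded level sets, has a canonical weighted homogeneous principal part at each minimizer. In a tame family, boundedly many weighted models describe the level sets of each member at all scales, to any prescribed accuracy. For compositions of finite tame convex functions with $C^2$-maps, we obtain a directional derivative that governs second-order growth at stationary points, and we determine exactly which families of curves measure this growth.

**Key Words.** Weighted directional derivatives, tame convex functions, normal forms, optimality conditions, nonsmooth optimization.

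## 1. Parabolic and Weighted Directional Derivatives

Let $X=\mathbb R^n$ carry the Euclidean norm. Let $\bar x$ be a stationary point of a locally Lipschitz, directionally differentiable function $f$; i.e., $f'(\bar x;h)\ge0$ for all $h$. For directions with $f'(\bar x;h)=0$, Ben-Tal and Zowe (Ref. 1) study the limit

$$f''(\bar x;h,z):=\lim_{\lambda\to0^+}\lambda^{-2}[f(\bar x+\lambda h+\lambda^2z)-f(\bar x)].\tag{1}$$

They state three sufficient conditions for a minimum: a first-order one for Lipschitz functions, one along rays for functions whose gradient is Lipschitz at $\bar x$, and one along parabolas for sums of max-functions. Each condition contracts the space toward $\bar x$ at rates that suit $f$. The rate is $\lambda^2$ in all directions, or $\lambda$ in all directions, or $\lambda$ in some and $\lambda^2$ in the others. We ask whether every reasonable nonsmooth function has rates of its own.

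For a symmetric matrix $P$, put $\lambda^P:=\exp(P\log\lambda)$. We call the eigenvalues of $P$ *weights* and $\lambda\mapsto\lambda^Pu$ a *monomial curve*. Such a curve has at most $n$ terms, with mutually orthogonal coefficients. Define

$$\Delta_\lambda(u):=\lambda^{-2}[f(\bar x+\lambda^Pu)-f(\bar x)],\qquad f^P(\bar x;\cdot):=\operatorname*{e-lim}_{\lambda\to0^+}\Delta_\lambda,\tag{2}$$

where e-lim means convergence of the epigraphs (Ref. 2, Chapter 7). We will find a canonical $P$ for all functions

$$f=g\circ F,\qquad g:\mathbb R^m\to\mathbb R\text{ convex and tame},\qquad F\in C^2.\tag{3}$$

Here *tame* means definable in a polynomially bounded o-minimal structure on the real field (Ref. 3). Semialgebraic functions are tame, and restricted analytic functions and real powers may be added. The map $F$ need not be tame. Class (3) contains the sums of max-functions of Ref. 1, maxima of polynomials over compact semialgebraic index sets, and exact penalty functions for closed convex semialgebraic constraint sets.

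We use three facts about tame objects. Single points count as intervals, and a family is tame if it is tame jointly in its variables and parameters.

**(T1)** Suprema and limits preserve tameness, and selections can be chosen tame. A tame set splits into finitely many tame $C^2$-cells on which given tame functions are $C^2$. A tame subset of a cell with empty interior in that cell has a closure of smaller dimension (Ref. 3).

**(T2)** For tame $\varphi(a,\lambda)$, the $\lambda$-axis splits into intervals on which $\varphi(a,\cdot)$ is continuous and monotone, and their number is bounded independently of $a$. A tame function that tends to $0$ as $\lambda\to0^+$ is $O(\lambda^\delta)$ for some $\delta>0$ (Ref. 3).

**(T3)** For tame $\varphi(a,\lambda)$, there are an integer $N$ and a finite set $R\subset\mathbb R$ with the following property (Ref. 4). For each $a$, the $\lambda$-axis splits into at most $N$ intervals, on each of which

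$$c|\lambda-\theta|^r\le|\varphi(a,\lambda)|\le2c|\lambda-\theta|^r$$

for some $c\ge0$, $r\in R$, and $\theta$ outside the interval. The powers $\lambda^r$ are definable in the same structure, and $R\subset\mathbb Q$ in the semialgebraic case.

The main results are the normal form in Theorem 2.1 and its uniform version in Theorem 2.2. The closest earlier result is due to Schulz (Ref. 5), who extracted a weighted homogeneous polynomial from the Taylor series of a smooth convex function of finite type. We assume no differentiability. In nonsmooth optimization, the $\mathcal{VU}$-decomposition (Ref. 6) separates two kinds of directions, whereas up to $n$ kinds occur here. For a single curve of matrices, our diagonalization is related to the one-parameter groups of Peterzil and Steinhorn (Ref. 7), studied for matrix groups by Poulios (Ref. 8). Lemma 2.2 is uniform in parameters and scales.

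Section 3 draws consequences for optimality and sensitivity. The parabolic test is known to be exact under second-order or parabolic regularity (Refs. 9 and 10). Without such a hypothesis, one can use lower limits over all sequences (Refs. 2, 11, and 12). For semialgebraic data, curve selection allows one to use all Puiseux arcs, and the role of fractional scales has been noted (Ref. 13). The existence of some exact test is therefore not new. The normal form adds that a single matrix, fixed by $g$ and the first-order data of $F$, supplies the curves. Section 4 shows which curves are indispensable and how often fractional exponents are needed.

## 2. Principal Parts of Convex Functions

Call $\psi:X\to[0,+\infty]$ *admissible* if it is closed and convex, $\psi(0)=0$, and the sets

$$S_\lambda:=\{d\mid\psi(d)\le\lambda^2\},\qquad\lambda>0,$$

are bounded and have nonempty interior. Convexity gives

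$$S_\lambda\subset S_{\lambda'}\subset(\lambda'/\lambda)^2S_\lambda,\qquad\text{for }\lambda\le\lambda'.\tag{4}$$

**Theorem 2.1.** Let $\psi$ be tame and admissible. There is exactly one symmetric matrix $P$ for which

$$\psi_\lambda(u):=\lambda^{-2}\psi(\lambda^Pu)$$

epi-converges, as $\lambda\to0^+$, to an admissible function $G$. Moreover:

(a) the weights lie in $[0,2]$, and are rational if $\psi$ is semialgebraic;

(b) $G(\lambda^Pu)=\lambda^2G(u)$ for all $u$ and all $\lambda>0$;

(c) the Hausdorff distance between $\{\psi_\lambda\le1\}$ and $\{G\le1\}$ is $O(\lambda^{\delta_0})$ for some $\delta_0>0$;

(d) if $\psi$ vanishes only at $0$, then so does $G$.

We call $P$ the *weight matrix* and $G$ the *principal part* of $\psi$.

The convergence cannot be uniform in parameters. For example, $x^4+ax^2$ with $a>0$ behaves with weight $1$ for $\lambda\ll a$ and with weight $1/2$ for $\lambda\gg a$. However, only boundedly many changes of this kind can occur.

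**Theorem 2.2.** Let $(\psi_a)$ be a tame family of admissible functions on $X$. There is a finite set $\Sigma\subset[0,2]$ that contains the weights of every $\psi_a$ and has the following property. For each $\varepsilon>0$ there is an integer $N$ such that, for every $a$, the half-line $(0,\infty)$ splits into at most $N$ intervals. To each interval belongs a diagonalizable matrix $P$, with eigenvalues in $\Sigma$, such that the level sets of $\psi_a$ satisfy

$$(\lambda'/\lambda)^PS_\lambda\subset S_{\lambda'}+\varepsilon(S_{\lambda'}-S_{\lambda'})\tag{5}$$

for all $\lambda,\lambda'$ in that interval.

The parameter set need not be compact. In particular, the theorem applies simultaneously to all admissible remainders $g(x+d)-g(x)-\langle y,d\rangle$, $y\in\partial g(x)$, of a tame convex function $g$.

The proofs rest on two lemmas. We call $\lambda,\lambda'$ *neighbors* if $1/2\le\lambda'/\lambda\le2$. The signs $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constant factors. These factors, and all bounds on numbers of intervals, are independent of the parameter $a$ and of the interval considered.

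**Lemma 2.1.** Fix a tame function $\varphi(a,\lambda)$ and numbers $\kappa\ge1$ and $q\in\mathbb R$. Let $I\subset(0,\infty)$ be an interval.

(a) Suppose that $0<\varphi(a,\lambda)\le\kappa\varphi(a,\lambda')$ for all neighbors in $I$. Then $I$ splits into boundedly many intervals, on each of which $\varphi(a,\lambda)\asymp c\lambda^p$. Here $c>0$, and $p$ belongs to a finite set depending only on $\varphi$.

(b) Suppose that $|\varphi(a,\lambda)-\varphi(a,\lambda')|\le\kappa\lambda^q$ for all neighbors in $I$. Then there is a number $m$ with $|\varphi(a,\lambda)-m|\lesssim\lambda^q$ on $I$.

**Proof.** We suppress $a$.

(a) Cut each interval of (T3) at $|\theta|/2$ and $2|\theta|$. Below the first cut, $|\lambda-\theta|\asymp|\theta|$. Above the second, $|\lambda-\theta|\asymp\lambda$. Between the cuts, $\varphi$ varies by a factor of at most $\kappa^2$.

(b) It suffices to prove, with a uniform $C$, that

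$$|\varphi(\lambda)-\varphi(\lambda')|\le C\max\{\lambda^q,\lambda'^q\},\qquad\lambda,\lambda'\in I.\tag{6}$$

Indeed, the compact intervals with centers $\varphi(\lambda)$ and radii $C\lambda^q$ then meet pairwise, and so have a common point $m$. For $q\ne0$, (6) follows by summing a geometric series.

Let $q=0$. For $\lambda_0\le\lambda$ in $I$, put

$$\omega(\lambda):=\kappa+\sup\{|\varphi(s)-\varphi(\lambda_0)|\mid\lambda_0\le s\le\lambda\}.$$

This function is nondecreasing, $\omega(\lambda_0)=\kappa$, and

$$\omega(\lambda')/\omega(\lambda)\le1+\lceil\log_2(\lambda'/\lambda)\rceil,\qquad\lambda\le\lambda'.\tag{7}$$

Apply (a) to $\omega$, with parameters $(a,\lambda_0)$. On a piece with $p\le0$, $\omega$ grows by a bounded factor. On a piece with $p>0$, the left side of (7) is $\asymp(\lambda'/\lambda)^p$. Then (7) bounds $\lambda'/\lambda$, and again $\omega$ grows by a bounded factor. At a junction of two pieces, $\omega$ at most doubles. Hence $\omega$ is uniformly bounded, which proves (6). □

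**Lemma 2.2.** Let $\nu_{a,\lambda}$ be a tame family of norms on $X$ with

$$\nu_{a,\lambda}\le\nu_{a,\lambda'}\le(\lambda'/\lambda)^2\nu_{a,\lambda},\qquad0<\lambda\le\lambda'.\tag{8}$$

There is a finite set $\Sigma\subset[0,2]$ such that, for every $a$, the half-line splits into boundedly many intervals, on each of which

$$\nu_{a,\lambda}\Big(\sum_ic_ie_i\Big)\asymp\sum_i\lambda^{p_i}|c_i|,\qquad\text{for all }c_1,\dots,c_n.\tag{9}$$

The basis $e_1,\dots,e_n$ and the exponents $p_i\in\Sigma$ depend on $a$ and on the interval, but not on $\lambda$.

**Proof.** We use induction on $n$, the case $n=0$ being trivial. Restrict the norms to the hyperplane $v_n=0$, and work on an interval where (9) holds for this restriction, with basis $e_1,\dots,e_{n-1}$.

Let $y(\lambda)$ be a tame choice of a minimizer of $\nu_\lambda$ on $\{v\mid v_n=1\}$, and let $\varphi(\lambda)>0$ be the minimum. The function $\varphi$ inherits (8). By Lemma 2.1(a), we may subdivide and assume $\varphi(\lambda)\asymp c\lambda^{p_n}$. If $p_n\notin[0,2]$, then (8) bounds the ratio of the endpoints of the interval, and we may change $c$ and take $p_n=0$.

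With $e:=(0,\dots,0,1)^T$, write

$$y(\lambda)/c=e/c+\sum_{i<n}m_i(\lambda)e_i.$$

For neighbors, (8) gives

$$\nu_\lambda(y(\lambda)-y(\lambda'))\le\varphi(\lambda)+4\varphi(\lambda')\lesssim c\lambda^{p_n}.$$

The difference lies in the hyperplane, so the induction hypothesis yields

$$|m_i(\lambda)-m_i(\lambda')|\lesssim\lambda^{p_n-p_i}.$$

Each $m_i$ is a tame function of $\lambda$ and the parameters $(a,c,e_1,\dots,e_{n-1})$. Lemma 2.1(b) provides constants $\bar m_i$ with $|m_i(\lambda)-\bar m_i|\lesssim\lambda^{p_n-p_i}$. Put

$$e_n:=e/c+\sum_{i<n}\bar m_ie_i.$$

Then $\nu_\lambda(e_n)\lesssim\lambda^{p_n}$, which gives the upper bound in (9).

For the lower bound, let $v=\sum_ic_ie_i$. Its last coordinate is $c_n/c$, so

$$\lambda^{p_n}|c_n|\lesssim|c_n|\varphi(\lambda)/c\le\nu_\lambda(v).$$

Consequently,

$$\sum_{i<n}\lambda^{p_i}|c_i|\lesssim\nu_\lambda(v-c_ne_n)\lesssim\nu_\lambda(v).\qquad\square$$

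All exponents obtained are $0$ or come from (T3). Hence the powers $\lambda^{p_i}$ are definable in the given structure.

**Proof of Theorem 2.1.** By (4), the norms

$$\nu_\lambda(v):=\max\{|\langle v,d\rangle|\mid d\in S_\lambda\}\tag{10}$$

satisfy (8). Take the interval of Lemma 2.2 adjacent to $0$. Order its basis so that $p_1\ge\dots\ge p_n$, and apply the Gram–Schmidt process to obtain $e_1',\dots,e_n'$. Define $Pe_i':=p_ie_i'$.

The change of basis is triangular. Hence $\nu_\lambda(e_i')=O(\lambda^{p_i})$ and $\|\lambda^Pe_i\|=O(\lambda^{p_i})$. Together with (9), this gives

$$\nu_\lambda(v)\asymp\|\lambda^Pv\|,\qquad\text{for all }v\text{ and small }\lambda,\tag{11}$$

with constants depending on $\psi$. Thus the sets $K_\lambda:=\lambda^{-P}S_\lambda=\{\psi_\lambda\le1\}$ satisfy

$$\max\{|\langle v,u\rangle|\mid u\in K_\lambda\}\asymp\|v\|.\tag{12}$$

The distance from any fixed point to $\operatorname{epi}\psi_\lambda$ is a bounded tame function of $\lambda$, so it converges. Therefore $\psi_\lambda$ has an epi-limit $G$, which is tame, closed, convex, and nonnegative, with $G(0)=0$.

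The outer limit of $K_\lambda$ lies in $\{G\le1\}$. The inner limit contains $\{G<1\}$, whose closure is $\{G\le1\}$. So $K_\lambda\to\{G\le1\}$, and by (12) this holds in the Hausdorff metric. Again by (12), the limit is bounded and lies in no hyperplane through $0$. Since it is convex and contains $0$, it has interior points. Thus $G$ is admissible.

Assertion (a) follows from the construction, and (c) from (T2). For (b), pass to the limit in

$$\psi_\lambda(c^Pu)=c^2\psi_{c\lambda}(u).\tag{13}$$

In case (d), $S_\lambda$ shrinks to $0$, so all weights are positive by (11). A nonzero zero of $G$ would then have an unbounded orbit in $\{G\le1\}$, which is impossible.

Finally, let $P$ be any symmetric matrix that gives an admissible limit. The convex sets $K_\lambda$ converge to a compact set with interior points, and hence converge in the Hausdorff metric. So (12) and (11) hold. For every $p$, the subspace

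$$\{v\mid\nu_\lambda(v)=O(\lambda^p)\}\tag{14}$$

is therefore the sum of the eigenspaces of $P$ with eigenvalue at least $p$. These subspaces determine a symmetric matrix. □

**Proof of Theorem 2.2.** Apply Lemma 2.2 to the norms (10) of the family. By the preceding proof, $\Sigma$ contains the weights of every $\psi_a$. On an interval where (9) holds, define $P$ by $P^Te_i=p_ie_i$, and put

$$D_\lambda:=\{(\lambda^{-p_i}\langle e_i,d\rangle)_{i=1}^n\mid d\in S_\lambda\}.$$

By (9), and since $0\in D_\lambda$, there are uniform constants $r,R>0$ such that $D_\lambda$ lies in the ball of radius $R$ about $0$, while $D_\lambda-D_\lambda$ contains the ball of radius $r$ about $0$.

Fix a finite $\eta$-net of the unit sphere. At each point of the net, the support function of $D_\lambda$ is bounded by $R$ and is tame in $(a,e_1,\dots,e_n,\lambda)$. By (T2), we can cut the interval into boundedly many pieces on which each of these values varies by at most $\eta$. On such a piece, the Hausdorff distance between $D_\lambda$ and $D_{\lambda'}$ is at most $(1+2R)\eta$. For $\eta=\varepsilon r/(1+2R)$, we get

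$$D_\lambda\subset D_{\lambda'}+\varepsilon(D_{\lambda'}-D_{\lambda'}).$$

In the original coordinates, this is (5). □

Both convexity and polynomial boundedness are needed.

**Example 2.1.** For $\psi(x)=(x_2-x_1^2)^2+x_1^6$, the widths (10) lead to $P=\operatorname{diag}(1/3,2/3)$. The epi-limit is $+\infty$ off the parabola $u_2=u_1^2$, so its domain has no interior.

**Example 2.2.** Let $\psi(x)=x^2/|\log|x||$ for $0<|x|\le1/2$, with $\psi(0)=0$ and $\psi=+\infty$ elsewhere. This function is admissible and definable in the o-minimal structure generated by the exponential. The length of $S_\lambda$ has order $\lambda|\log\lambda|^{1/2}$, so no weight exists.

## 3. Necessary and Sufficient Conditions

Let $\bar x$ be a stationary point of a function of type (3). Put $b:=F(\bar x)$ and $A:=F'(\bar x)$. By convexity, stationarity means that $g(b+Ad)\ge g(b)$ for all $d$. Hence

$$\psi(d):=g(b+Ad)-g(b)+\|d\|^2\tag{15}$$

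is tame and admissible. Let $P$ be its weight matrix, and let $\Pi$ be the orthogonal projection onto $\ker(P-I)$. Note that $P$ does not depend on $F''(\bar x)$.

**Theorem 3.1.** Let $f$ be of type (3), and let $\bar x$ be stationary. The weights lie in a finite subset of $[1,2]$ that depends only on $g$. The derivative (2) exists, and its domain is convex with nonempty interior. On compact subsets of this interior, $\Delta_\lambda$ converges uniformly. If $u^0$ is an interior point and $\delta>0$ is small enough, then

$$f^P(\bar x;u)=\lim_{\lambda\to0^+}\Delta_\lambda\big((1-\lambda^\delta)u+\lambda^\delta u^0\big),\qquad\text{for all }u\in X.\tag{16}$$

**Proof.** For small $\lambda$, $S_\lambda$ lies between balls of radii $c\lambda^2$ and $\lambda$. By (11), the weights lie in $[1,2]$. The function (15) splits into $\|\cdot\|^2$ on $\ker A$ and a function of the form (15) on $(\ker A)^\perp$, a space of dimension at most $m$. Theorem 2.2, with parameters $(b,A)$, gives the finiteness assertion.

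On a small closed ball about $0$, put

$$\phi(d):=g\big(b+Ad+\tfrac12F''(\bar x)(d,d)\big)-g(b)+\rho\|d\|^2,$$

and put $\phi:=+\infty$ outside. Locally, $g$ is a supremum of affine functions with bounded slopes. For large $\rho$, therefore, $\phi$ is convex and $\psi\le\phi\le C\psi$ on the ball. By (14), $\phi$ also has the weight matrix $P$. Let $G$ be its principal part. Taylor's formula and the local Lipschitz continuity of $g$ give, uniformly for bounded $u$,

$$\Delta_\lambda(u)=\phi_\lambda(u)-\rho\|\Pi u\|^2+o(1).$$

Hence

$$f^P(\bar x;u)=G(u)-\rho\|\Pi u\|^2.\tag{17}$$

Uniform convergence on compact subsets of the interior of the domain follows from Ref. 2, Theorem 7.17.

In (16), epi-convergence gives the lower bound. For the upper bound, let $G(u)<\infty$, and take $\delta<\delta_0$, with $\delta_0$ from Theorem 2.1(c) for $\phi$. There are points $u_\lambda=u+O(\lambda^{\delta_0})$ with $\phi_\lambda(u_\lambda)\le G(u)$. This is clear for $u=0$; otherwise, use (13) with $c^2=G(u)>0$. With $\varepsilon:=\lambda^\delta$, write

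$$(1-\varepsilon)u+\varepsilon u^0=(1-\varepsilon)u_\lambda+\varepsilon u^0_\lambda.$$

Then $u^0_\lambda\to u^0$, so $\phi_\lambda(u^0_\lambda)$ stays bounded. By convexity, the value of $\phi_\lambda$ at the displayed point is at most $G(u)+O(\varepsilon)$. □

We record a consequence of (4) and (12):

$$\lambda^{-P}d_\lambda\text{ stays bounded whenever }\psi(d_\lambda)=O(\lambda^2)\text{ or }\phi(d_\lambda)=O(\lambda^2).\tag{18}$$

Define the growth modulus

$$\mu:=\liminf_{d\to0}\|d\|^{-2}[f(\bar x+d)-f(\bar x)].$$

Thus $\mu>0$ means that $\bar x$ is a local minimizer with quadratic growth.

**Theorem 3.2.** Under the assumptions of Theorem 3.1,

$$\mu=\inf\{f^P(\bar x;u)\mid\|\Pi u\|=1\}.\tag{19}$$

A finite infimum is attained, and the infimum is unchanged if $u$ is restricted to the interior of the domain. In particular, $f^P(\bar x;\cdot)\ge0$ at a local minimizer, and quadratic growth holds if and only if

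$$f^P(\bar x;u)>0,\qquad\text{for all }u\ne0.\tag{20}$$

**Proof.** The curves in (16) show that $\mu$ does not exceed the infimum. Suppose that $\mu<\infty$, and let $d_k\to0$ realize $\mu$. With $\lambda_k:=\|d_k\|$, we have $\phi(d_k)=O(\lambda_k^2)$. By (18), a subsequence of $\lambda_k^{-P}d_k$ tends to some $u$. Then $d_k/\lambda_k\to\Pi u$, so $\|\Pi u\|=1$. Epi-convergence gives $f^P(\bar x;u)\le\mu$. This proves (19) and attainment.

By (17), $f^P(\bar x;\cdot)$ is continuous on the segment from $u$ to an interior point of its domain. Rescaling by Theorem 2.1(b) shows that interior points suffice. Finally, if $u\ne0$ and $\Pi u=0$, then $f^P(\bar x;u)=G(u)>0$. Hence (20) is equivalent to $\mu>0$. □

The derivative contains more information than $\mu$. It gives an expansion of extremal values, a problem treated by Demyanov and Pevnyi (Ref. 14), and it bounds each component of a perturbed solution on its own scale.

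**Theorem 3.3.** Assume in addition that $\mu>0$. Let $\omega$ be Lipschitz near $\bar x$ and directionally differentiable at $\bar x$. Let $x_\lambda$ minimize $f+\lambda\omega$ on a sufficiently small fixed closed ball about $\bar x$. As $\lambda\to0^+$, the minimum value equals

$$f(\bar x)+\lambda\omega(\bar x)+\lambda^2\min_u\{f^P(\bar x;u)+\omega'(\bar x;\Pi u)\}+o(\lambda^2).\tag{21}$$

The points $\lambda^{-P}(x_\lambda-\bar x)$ stay bounded, and their cluster points attain the minimum in (21). In particular, $\langle v,x_\lambda-\bar x\rangle=O(\lambda^p)$ whenever $Pv=pv$.

**Proof.** For $d_\lambda:=x_\lambda-\bar x$ and suitable $c,L>0$,

$$c\|d_\lambda\|^2\le f(x_\lambda)-f(\bar x)\le\lambda L\|d_\lambda\|.$$

Thus $\phi(d_\lambda)=O(\lambda^2)$, and (18) applies. The functions $\lambda^{-1}[\omega(\bar x+\lambda^Pu)-\omega(\bar x)]$ converge locally uniformly to $\omega'(\bar x;\Pi u)$. Adding them to $\Delta_\lambda$ preserves epi-convergence. The rescaled balls exhaust $X$, and the rescaled minimizers stay bounded. Hence the minimum values converge, and all cluster points are minimizers. □

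Within class (3), the three scalings of Ref. 1 are special cases. If $f'(\bar x;h)>0$ for all $h\ne0$, then $P=2I$. If $g$ has a Lipschitz gradient, then $P=I$. If $g$ is polyhedral, then $\psi(d)\asymp\operatorname{dist}(d,K)+\|d\|^2$ near $0$, where $K:=\{h\mid f'(\bar x;h)=0\}$. The weights are then $1$ on $\operatorname{span}K$ and $2$ on its orthogonal complement, and the monomial curves are parabolas.

Other weights already occur for a maximum over an interval.

**Example 3.1.** Let $\bar x=0$ and

$$f(x):=\max_{|s|\le1}(x_1s^3+x_2s-s^6)-\alpha x_1^2.$$

The substitution $s=\lambda^{1/3}\sigma$ and the uniqueness in Theorem 2.1 show that $P=\operatorname{diag}(1,5/3)$ and

$$f^P(0;u)=\max_{\sigma\in\mathbb R}(u_1\sigma^3+u_2\sigma-\sigma^6)-\alpha u_1^2.$$

With $c^3=1/10$, we have

$$\tfrac1{20}-(\sigma^3-12c^5\sigma-\sigma^6)=(\sigma^2-c\sigma-c^2)^2(\sigma^2+2c\sigma+5c^2).$$

For $u=(1,-12c^5)^T$, the maximum is therefore $1/20$. It is attained at two points of opposite signs, so no other $u_2$ gives a smaller value. By symmetry and (19), $\mu=1/20-\alpha$.

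On the other hand, (1) equals $(1/4-\alpha)h_1^2$ for $h=(h_1,0)^T$ and every $z$, and it equals $+\infty$ if $h_2\ne0$. For $1/20<\alpha<1/4$, the origin passes the parabolic test strictly, although it is not a local minimizer.

## 4. Test Curves

Take $\bar x=0$ and $f(0)=0$. An *arc* is a map $\gamma:(0,1]\to X\setminus\{0\}$ with $\gamma(\lambda)\to0$ as $\lambda\to0^+$. Call a family $\Gamma$ of arcs *exact* if

$$\mu=\inf_{\gamma\in\Gamma}\ \liminf_{\lambda\to0^+}f(\gamma(\lambda))/\|\gamma(\lambda)\|^2\tag{22}$$

for every such $f$ of type (3) that is stationary at $0$. A *horn* is a set

$$H=\{\lambda^Pu\mid\lambda>0,\ u\in U\},$$

where $P$ is symmetric with eigenvalues in $[1,2]$, and $U$ is a nonempty open set on which $\Pi u\ne0$.

**Theorem 4.1.** A family of arcs is exact if and only if every horn is met, at arbitrarily small parameter values, by some arc of the family.

**Proof.** The right side of (22) is always at least $\mu$. Suppose that $\mu<\infty$, and let $\varepsilon>0$. By Theorem 3.2, there is an open ball $U$ whose closure lies in the interior of the domain of $f^P(0;\cdot)$, such that on this closure

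$$\Pi u\ne0,\qquad f^P(0;u)<(\mu+\varepsilon)\|\Pi u\|^2.$$

Points $\lambda^Pu$ of the associated horn that are close to $0$ have small $\lambda$. By uniform convergence, $f(x)\le(\mu+2\varepsilon)\|x\|^2$ at these points. This proves sufficiency.

Conversely, let $H$ be a horn, and pick $u\in U$. Choose orthonormal coordinates in which $P=\operatorname{diag}(1,p_2,\dots,p_n)$ and $\Pi u$ lies on the positive first axis. After moving $u$ along its orbit and reversing some axes, we have $u=(1,a_2,\dots,a_n)^T$ with all $a_i\ge0$. Put $q_i:=2/p_i$, $t_+:=\max\{t,0\}$, and

$$\begin{aligned}f(x):={}&(-x_1)_+^2+\sum_{p_i=2}|x_i-a_ix_1^2|\\&+\sum_{i\ge2,\ p_i<2}\Big[|x_i|^{q_i}+(2a_i|x_1|^{p_i}-x_i)_+^{q_i}-2a_i^{q_i}x_1^2\Big].\end{aligned}\tag{23}$$

This function is of type (3), with $F(x)=(x,x_1^2)$, and $f(\lambda^Px)=\lambda^2f(x)$.

For $q>1$ and $a\ge0$, the function $|t|^q+(2a-t)_+^q$ attains its minimum $2a^q$ only at $t=a$. So $f\ge0$, and $f$ vanishes exactly at $0$ and on the curve $\lambda^Pu$. In particular, $\mu=0$.

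Since $H$ is open, $f\ge c>0$ on the part of the unit sphere outside $H$. Every $x\notin H$ with $0<\|x\|\le1$ equals $\lambda^Py$ for some $y$ in that part and some $\lambda\in[\|x\|,1]$. Hence

$$f(x)\ge c\|x\|^2,\qquad\text{for }x\notin H,\ \|x\|\le1.\tag{24}$$

If every arc of $\Gamma$ eventually avoids $H$, then (22) fails. □

Thus the monomial curves form an exact family, and every exact family must approximate all those with $\Pi u\ne0$. At most points, however, few terms are needed.

Let $f$ be a finite tame function such that $f+\rho\|\cdot\|^2$ is convex for some $\rho$. Its subdifferential is $\partial f(x):=\partial(f+\rho\|\cdot\|^2)(x)-2\rho x$. For $y\in\partial f(x)$, put

$$f_{x,y}(d):=f(x+d)-f(x)-\langle y,d\rangle,$$

and let $\mu(x,y)$ be its growth modulus at $0$. Let $\mu_k(x,y)$ be the right side of (22) for $f_{x,y}$ and the curves

$$\lambda h+\sum_{i=1}^k\lambda^{p_i}w_i+\lambda^2z,\qquad h\ne0,\quad1<p_i<2.\tag{25}$$

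So $\mu_0$ is the value of the parabolic test. By Theorem 3.2, $\mu_{n-1}=\mu$ everywhere.

**Theorem 4.2.** Let $f$ be as just described, and let $0\le k\le n-2$. Then $\mu_k=\mu$ on the $n$-dimensional graph of $\partial f$, outside a tame set of dimension at most $n-k-2$. For each $n$ and $k$, this bound is attained by a semialgebraic $f$.

**Proof.** Adding a multiple of $\|\cdot\|^2$ shifts $\mu$ and $\mu_k$ equally and transforms the graph linearly. So assume that $f$ is strongly convex. Its conjugate $\chi$ is tame and has a Lipschitz gradient, and the graph consists of the pairs $(x,y)$ with $x=\nabla\chi(y)$. Passing to the conjugate is a familiar device in second-order theory (Ref. 2, Chapter 13).

*Step 1: An arc that attains $\mu$.* The conjugate of $f_{x,y}$ is

$$r(y,\zeta):=\chi(y+\zeta)-\chi(y)-\langle x,\zeta\rangle.$$

By (T2), the functions $\lambda^{-2}r(y,\lambda\,\cdot)$ have a pointwise limit $q$, which is convex and positively homogeneous of degree 2. Their gradients are equi-Lipschitz, so the convergence holds locally in $C^1$. If $\zeta_\lambda=\lambda\zeta+o(\lambda)$, then Fenchel's equality shows that $d:=\nabla\chi(y+\zeta_\lambda)-x$ satisfies

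$$d=\lambda\nabla q(\zeta)+o(\lambda),\qquad f_{x,y}(d)=\lambda^2q^*(\nabla q(\zeta))+o(\lambda^2).\tag{26}$$

Let $\eta=\eta(y)$ be a tame choice of a maximizer of $q$ on the unit sphere, and put $M:=q(\eta)$. For $M'>M$, Fenchel's inequality with $\zeta=d/(2M')$ gives $\mu\ge1/(4M')$. If $M=0$, then $\mu=\mu_k=+\infty$. Otherwise, $h:=\nabla q(\eta)=2M\eta$ and $q^*(h)=M$. Hence $\mu=q^*(h)/\|h\|^2$, and $\mu$ is attained along

$$d(\lambda):=\nabla\chi(y+\lambda\eta)-x.$$

*Step 2: A partition.* We split $X$ into finitely many tame $C^2$-manifolds $Y$ with two properties. First, $\nabla\chi$ and $\eta$ are $C^2$ on $Y$. Second, at each $y\in Y$, the derivative along $Y$ of the bounded function

$$R(y,\lambda):=\lambda^{-2}r(y,\lambda\eta(y))$$

stays bounded as $\lambda\to0^+$.

Cells with the first property exist by (T1). Suppose that the second fails on an open subset of a cell. In a tame chart, some partial derivative of $R$ then tends to infinity in absolute value at every point of a box. By Fatou's lemma, the variation of $R(\cdot,\lambda)$ along a coordinate segment tends to infinity. This contradicts (T2), since $R$ is bounded. So the exceptional set has smaller dimension. Remove its closure from the cell, and repeat the construction on the removed part. The process ends after finitely many steps.

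*Step 3: Reduction to a subspace.* Fix $y\in Y$ with $M>0$. Let $T$ be the tangent space of $Y$ at $y$, and let $J:T\to X$ be the derivative of $\nabla\chi$ along $Y$. For $\tau\in T$,

$$\lambda^2D_yR(y,\lambda)\tau=\langle d(\lambda),\tau\rangle+\lambda\langle d(\lambda),D\eta(y)\tau\rangle-\lambda\langle J\tau,\eta\rangle.$$

Since $d(\lambda)=\lambda h+o(\lambda)$, it follows that

$$\langle h,\tau\rangle=\langle J\tau,\eta\rangle,\qquad\langle d(\lambda)-\lambda h,\tau\rangle=O(\lambda^2).\tag{27}$$

Because $\chi$ is convex with an $L$-Lipschitz gradient, $\|J\tau\|^2\le L\langle J\tau,\tau\rangle$. A vector of $T$ orthogonal to $JT$ therefore lies in $\ker J$, and by (27) it is orthogonal to $h$. Thus $h\in JT+T^\perp$. Choose $\tau\in T$ such that $h':=J\tau$ satisfies $h-h'\in T^\perp$.

Apply (26) to a $C^2$-curve in $Y$ with initial velocity $\tau$. Since $f$ is locally Lipschitz, we obtain a vector $z'$ with

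$$f_{x,y}(\lambda h'+\lambda^2z')=\lambda^2q^*(h')+o(\lambda^2).\tag{28}$$

If $h'=h$, this parabola attains $\mu$, and $\mu_0=\mu$.

Otherwise, put $W:=T^\perp+\mathbb Rh'$. Then $h\in W$ and $W^\perp\subset T$. By (27) and (T2),

$$d(\lambda)=w(\lambda)+\lambda^2z+o(\lambda^2),\qquad w(\lambda)\in W,\quad z\in W^\perp.$$

On $W$, consider

$$\tilde f(w):=f_{x,y}\big(w+\|h\|^{-4}\langle w,h\rangle^2z\big).$$

This function is of type (3) and is stationary at $0$. The arc $w(\lambda)$ shows that its growth modulus is at most $\mu$. Its weight matrix $\tilde P$ is that of $f_{x,y}+\|\cdot\|^2$ on $W$. The latter function is $O(\lambda^2)$ at $w(\lambda)$ and, by (28), at $\lambda h'$. By (18), both $h$ and $h'$ lie in $\ker(\tilde P-I)$.

Since $0\ne h-h'\in T^\perp$, the span of $h$ and $h'$ has codimension at most $n-\dim Y-1$ in $W$. At most that many weights of $\tilde P$ differ from $1$. By Theorem 3.2, the curves

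$$\lambda^{\tilde P}u+\lambda^2\|h\|^{-4}\langle u,h\rangle^2z$$

show that $\mu_k=\mu$ whenever $k\ge n-\dim Y-1$. Only the manifolds with $\dim Y\le n-k-2$ remain.

*Step 4: Sharpness.* Let $f_0$ be the function (23) in $k+2$ variables, with all $a_i=1$ and with distinct rational $p_2,\dots,p_{k+2}\in(1,2)$. Put

$$f(x):=f_0(x_1,\dots,x_{k+2})+\sum_{i>k+2}x_i^2.$$

If $x_1=\dots=x_{k+2}=0$ and $y=2x$, then $f_{x,y}=f$ and $\mu(x,y)=0$. These pairs form a set of dimension $n-k-2$.

Give the additional variables weight $1$. The proof of (24) applies to $f$ and the horn generated by a small ball about $(1,\dots,1,0,\dots,0)^T$. Near $0$ in this horn, $d_i\asymp\|d\|^{p_i}$ for $2\le i\le k+2$. A curve (25) that meets the horn for arbitrarily small $\lambda$ would have to contain all $k+1$ exponents $p_i$. This is impossible, so $\mu_k\ge c>0$. □

## References

1. BEN-TAL, A., and ZOWE, J., *Directional Derivatives in Nonsmooth Optimization*, Journal of Optimization Theory and Applications, Vol. 47, pp. 483–490, 1985.
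2. ROCKAFELLAR, R. T., and WETS, R. J.-B., *Variational Analysis*, Springer, Berlin, 1998.
3. VAN DEN DRIES, L., and MILLER, C., *Geometric Categories and o-Minimal Structures*, Duke Mathematical Journal, Vol. 84, pp. 497–540, 1996.
4. VAN DEN DRIES, L., and SPEISSEGGER, P., *O-Minimal Preparation Theorems*, Model Theory and Applications, Quaderni di Matematica, Vol. 11, pp. 87–116, 2002.
5. SCHULZ, H., *Convex Hypersurfaces of Finite Type and the Asymptotics of Their Fourier Transforms*, Indiana University Mathematics Journal, Vol. 40, pp. 1267–1275, 1991.
6. LEMARÉCHAL, C., OUSTRY, F., and SAGASTIZÁBAL, C., *The $\mathcal U$-Lagrangian of a Convex Function*, Transactions of the American Mathematical Society, Vol. 352, pp. 711–729, 2000.
7. PETERZIL, Y., and STEINHORN, C., *Definable Compactness and Definable Subgroups of o-Minimal Groups*, Journal of the London Mathematical Society, Vol. 59, pp. 769–786, 1999.
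8. POULIOS, G., *Peterzil–Steinhorn Subgroups of Real Algebraic Groups*, PhD Thesis, University of Notre Dame, 2013.
9. BONNANS, J. F., COMINETTI, R., and SHAPIRO, A., *Second Order Optimality Conditions Based on Parabolic Second Order Tangent Sets*, SIAM Journal on Optimization, Vol. 9, pp. 466–492, 1999.
10. MOHAMMADI, A., MORDUKHOVICH, B. S., and SARABI, M. E., *Parabolic Regularity in Geometric Variational Analysis*, Transactions of the American Mathematical Society, Vol. 374, pp. 1711–1763, 2021.
11. IOFFE, A. D., *Variational Analysis of a Composite Function: A Formula for the Lower Second Order Epi-Derivative*, Journal of Mathematical Analysis and Applications, Vol. 160, pp. 379–405, 1991.
12. CHRISTOF, C., and WACHSMUTH, G., *No-Gap Second-Order Conditions via a Directional Curvature Functional*, SIAM Journal on Optimization, Vol. 28, pp. 2097–2130, 2018.
13. LE, C. T., *Real Radical Branch Recovery for Second Order Semialgebraic Optimization*, Preprint, arXiv:2606.06849, 2026.
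14. DEMYANOV, V. F., and PEVNYI, A. B., *Expansion with Respect to a Parameter of the Extremal Values of Game Problems*, USSR Computational Mathematics and Mathematical Physics, Vol. 14, pp. 33–45, 1974.
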